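# Weakly continuous pseudomonotone mappings and ill-posed split equality problems in mixed-norm spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boikanyo and Zegeye approximate solutions of split equality variational inequalities for pseudomonotone mappings that are uniformly continuous on bounded sets and sequentially weakly continuous. We ask when a mapping with these properties on the whole space can define a well-posed problem. In $\ell_{p_0}(\ell_{p_1}(\cdots\ell_{p_m}))$, $1<p_j<\infty$, the answer depends on the path $\frac12,\frac1{p_0},\dots,\frac1{p_m}$. If its length is at most $\frac12$, we construct a coercive monotone mapping of this kind. If the squares of its steps add up to more than $\frac14$, no coercive pseudomonotone one exists. The length condition is necessary and sufficient for paths that change direction at most once. We obtain uniformly smooth, 2-uniformly convex spaces, with convexity constant arbitrarily close to that of a Hilbert space, in which no uniquely solvable split equality zero point problem has an error bound, provided that the coupling is compact and the mapping does not vanish on a ball.

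**Mathematics Subject Classification (2020):** 47H05, 47J20, 46B20, 46B45.

**Keywords:** Pseudomonotone mapping, split equality problem, sequential weak continuity, error bound, mixed norm.

## 1. Introduction

Let $E_1,E_2,E_3$ be real Banach spaces, let $C\subseteq E_1$ and $D\subseteq E_2$ be closed and convex, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded and linear. Given $T:E_1\to E_1^*$ and $S:E_2\to E_2^*$, the split equality variational inequality problem asks for
$$x\in VI(C,T),\quad y\in VI(D,S)\quad\text{with}\quad Ax=By. \tag{1.1}$$
For $C=E_1$ and $D=E_2$ this is the split equality zero point problem: $Tx=0$, $Sy=0$, $Ax=By$.

In [3], Boikanyo and Zegeye gave a strongly convergent algorithm for (1.1), extending Hilbert space results such as [17]. Their mappings are pseudomonotone, uniformly continuous on bounded sets and sequentially weakly continuous. Their step sizes use a constant $\xi>0$ for which the duality mapping satisfies $\langle Jx-Jy,x-y\rangle\ge\xi\|x-y\|^2$. Such a constant exists exactly in 2-uniformly convex spaces [19]. The theorem gives no estimate of the distance to a solution. In Hilbert spaces, such estimates follow from additional assumptions like strong pseudomonotonicity [10]. One may hope to improve the Banach space theorem in the same way.

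Weak continuity is known to be restrictive for particular operators. The space $\ell_p$ has a sequentially weakly continuous duality mapping [4]. Opial [14] showed that $L_p$, $p\ne2$, does not, and Kalton's work on property (M) [9] shows that renorming does not help. These results concern gradients of norms and leave other monotone or pseudomonotone mappings unrestricted.

We show that in some spaces covered by [3], every mapping of this class that does not vanish on a ball is asymptotically invariant under a sequence of unit translations. No additional assumption can then produce an error bound at an isolated zero. The obstruction accumulates over the levels of a mixed norm, so it occurs even when all exponents are close to 2. Qiu [15] found a similar accumulation for UMD constants. In the opposite direction, we construct well-posed examples whenever the exponents vary little enough. The two results give an exact classification for Besov and Triebel–Lizorkin spaces with indices in $(1,\infty)$.

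Several ideas are borrowed. Lemma 3.1 is a stabilization argument in the spirit of Krivine [11], with Poisson cascades as in Ruelle [16]. The triangular maps in it are discrete gradients of Itoh–Abe type [8], and Lemma 3.2 reflects the shift structure of the Hardy operator [5]. Passing from quasimonotonicity to monotonicity by means of an independent variable is related to [6], and the affinity argument in Theorem 3.4 to [2]. Our example is a triangular version of the Mazur map and the Lozanovskii factorization, as used in [13].

## 2. Preliminaries

Fix $\mathbf p=(p_0,\dots,p_m)$ with $1<p_j<\infty$. Let $\ell_{\mathbf p}=\ell_{p_0}(\ell_{p_1}(\cdots\ell_{p_m}))$, a space of functions of $(i_0,\dots,i_m)\in\mathbb N^{m+1}$. Put $p_{-1}=2$ and
$$\delta_j=\frac2{p_j}-\frac2{p_{j-1}},\qquad 0\le j\le m.$$
We write $p'=p/(p-1)$ and fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

**Definition 2.1.** Let $E$ be reflexive. A mapping $T:E\to E^*$ is

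- (a) *quasimonotone* if $\langle Tx,y-x\rangle>0$ implies $\langle Ty,y-x\rangle\ge0$, and *pseudomonotone* if $\langle Tx,y-x\rangle\geq 0$ already implies this;
- (b) *admissible* if it is quasimonotone, uniformly continuous on bounded sets and sequentially weakly continuous;
- (c) *confining* if $\inf_{\|y\|=r}\langle T(x+y),y\rangle>0$ for some $x\in E$ and $r>0$.

The mappings in [3] are admissible when $C=E_1$ and $D=E_2$. Coercive mappings are confining, as are strongly pseudomonotone mappings with a zero. If $T$ is admissible, $U$ is bounded and linear, and $t\neq0$, then $y\mapsto tU^*T(x+tUy)$ is admissible.

**Lemma 2.2.** *If $T$ is admissible and $x_n\rightharpoonup x$, then $\liminf\langle Tx_n,x_n-x\rangle\ge0$.*

*Proof.* Otherwise we may assume $\langle Tx_n,x_n-x\rangle\to-\eta<0$. As $l\to\infty$ and then $n\to\infty$, both $\langle Tx_n,x_l-x_n\rangle$ and $\langle Tx_l,x_n-x_l\rangle$ tend to $\eta$. This contradicts quasimonotonicity. □

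An *array of depth $d$* is a finite ordered rooted tree, its *shape*, with all leaves at depth $d$ and a number $a_k\ge0$ at each leaf $k$. Leaves are ordered from left to right. We write $(a_{<k},s)$ for the array obtained by putting $s$ at $k$ and zero at all later leaves.

Arrays of depth $j\le m$ carry the norm of $\ell_{p_1}(\cdots\ell_{p_j})$, and those of depth $m$ are called *rows*. An array of depth $m+1$ is a finite sequence of rows and carries the norm of $\ell_{\mathbf p}$. Concatenation therefore satisfies $\|yw\|^{p_0}=\|y\|^{p_0}+\|w\|^{p_0}$.

A map $\Phi$ sending each array of a given depth to an array of the same shape is *causal* if

- $\Phi_k(a)=\Phi_k(a_{<k},a_k)$, and $\Phi_k(a)=0$ when $a_k=0$;
- deleting zero leaves, and any nodes left without leaves, does not change the remaining values.

Let $T$ be admissible on $\ell_{\mathbf p}$ and let $a$ have depth $m+1$. Label its non-root nodes in depth-first order by integers $n_1<n_2<\cdots$. The labels on the path to a leaf $k$ specify a unit vector $e_k[n]\in\ell_{\mathbf p}$. Define
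$$\theta_k(a)=\lim_{n_1\to\mathcal U}\lim_{n_2\to\mathcal U}\cdots\Big\langle T\Big(\sum_la_le_l[n]\Big),e_k[n]\Big\rangle .$$

**Lemma 2.3.** *The map $\theta$ is nonnegative and causal. If $a,b$ have the same shape and $\langle\theta(a),b-a\rangle>0$, then $\langle\theta(b),b-a\rangle\ge0$.*

*Proof.* The vector $e_l[n]$ tends weakly to zero as the label of $l$ tends to infinity. Hence the inner limits remove the leaves after $k$ one at a time. The limit in the label of $k$ is then zero if $a_k=0$, and nonnegative by Lemma 2.2 if $a_k>0$. Labels absent from the expression do not affect its limit. Finally, quasimonotonicity passes to the iterated limit. □

## 3. Main results

We use the following conditions on $\mathbf p$.

- (C1) $m=1$ and $|\delta_0|+|\delta_1|>1$.
- (C2) $\delta_0^2+\dots+\delta_m^2>1$.
- (C3) $|\delta_0|+\dots+|\delta_m|\le1$.

Let $f>0$ be measurable on $[0,1]^m$, with $f$ and $1/f$ bounded. Norm $f$ in $L_{p_1}(\cdots L_{p_m})$, and norm its sections with the remaining exponents. Let $N_j(t_1,\dots,t_j)$ be the norm of the section $f(t_1,\dots,t_{j-1},\cdot)$ with its first variable restricted to $[0,t_j]$. Let $\pi_f$ be the measure of mass $\|f\|^{p_0}$ under which $t_j$, given $t_1,\dots,t_{j-1}$, has distribution function
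$$\big(N_j(t_1,\dots,t_j)/N_j(t_1,\dots,t_{j-1},1)\big)^{p_{j-1}}. \tag{3.1}$$
Its density is $f^{p_m}\prod_{j=1}^m\frac{p_{j-1}}{p_j}N_j^{p_{j-1}-p_j}$.

**Lemma 3.1.** *Suppose that a causal map $\Phi$ on rows is monotone on each shape and satisfies $c\|a\|^{p_0}\le\langle\Phi a,a\rangle\le C\|a\|^{p_0}$ with $c>0$. Then, for all $f,g$ as above,*
$$\int\Big(\frac gf-1\Big)d\pi_f+\int\Big(\frac fg-1\Big)d\pi_g\le0. \tag{3.2}$$

*Proof.* **Step 1: homogeneity and continuity.** Put $V(a)=\langle\Phi a,a\rangle$. Monotonicity and $\Phi\ge0$ give $\langle\Phi a,b\rangle\le V(a)+V(b)$, so $\|\Phi a\|_*\le2C\|a\|^{p_0-1}$. Apply a translation invariant mean on $\mathbb R$ to $s\mapsto e^{-(p_0-1)s}\Phi(e^sa)$. This preserves the hypotheses and makes $\Phi$ homogeneous of degree $p_0-1$.

For $0<t<1$, monotonicity at $ta$ and $b$ now gives
$$t^{p_0-1}V(a)-V(b)\le\frac{(\|\Phi a\|_*+\|\Phi b\|_*)\|a-b\|}{1-t}.$$
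Thus $V$ is uniformly continuous on bounded sets, uniformly in the shape.

**Step 2: the inductive statement.** For $j=m,\dots,0$ we construct a function $W_j$ on arrays of depth $j$ with three properties.

(a) $W_j$ ignores zero leaves, is $p_0$-homogeneous, and satisfies $c\|y\|^{p_0}\le W_j(y)\le C\|y\|^{p_0}$. It is uniformly continuous on bounded sets, uniformly in the shape.

(b) The increment $\Delta_k(y,s)=W_j(y_{<k},s)-W_j(y_{<k},0)$ is nondecreasing in $s$. For every set $Q$ of leaves,
$$\sum_{k\in Q}\Delta_k(y,y_k)\le2C\|y\|^{p_0-1}\|y1_Q\|.$$

(c) Inequality (3.2) holds for families $f=(f_k)$, $g=(g_k)$ of positive step functions of $(t_{j+1},\dots,t_m)$, indexed by the leaves of one tree of depth $j$. Here $\pi_f$ lives on a disjoint union of cubes. With $y=(\|f_k\|)_k$, it gives the part $\{t_{j+1}\le\tau\}$ of the $k$th cube the mass $\Delta_k(y,\|f_k1_{\{t_{j+1}\le\tau\}}\|)$, and the later variables have the conditional laws (3.1). For $j=m$, the cube is a point of mass $\Delta_k(y,y_k)$.

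The function $W_m=V$ has these properties, because $\Delta_k(a,s)=s\Phi_k(a_{<k},s)$. For $j=0$, $W_0(s)$ is a positive multiple of $s^{p_0}$, so (c) is (3.2) for step functions. The general case follows by dominated convergence, using the density of $\pi_f$. It remains to pass from $j$ to $j-1$.

**Step 3: construction of $W_{j-1}$.** Put $p=p_j$ and
$$\nu_N(dz)=(\log N)^{-1}z^{-p-1}\,dz\quad\text{on }[N^{-2},N^{-1}].$$
Attach to each leaf $k$ of a tree of depth $j-1$ an independent Poisson process of points $(t,z)$, $0\le t\le1$, with intensity $dt\,\nu_N(dz)$. Given nonnegative step functions $\varphi=(\varphi_k)$ on $[0,1]$, form an array $Z_N(\varphi)$ of depth $j$ by giving $k$ children with values $\varphi_k(t)z$, ordered by $t$.

The sum $\sum(\varphi_k(t)z)^p$ has mean $\|\varphi_k\|_p^p$ and variance $O(N^{-p})$. Its moments are bounded in $N$, since $\mathbb E\exp(\sum z^p)\le\exp(e-1)$. This provides the uniform integrability used below. Regarding numbers as constant functions, define
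$$W_{j-1}(y)=\lim_{N\to\mathcal U}\mathbb E\,W_j(Z_N(y)).$$
Property (a) is inherited. We claim that
$$\lim_{N\to\mathcal U}\mathbb E\,W_j(Z_N(\varphi))=W_{j-1}\big((\|\varphi_k\|_p)_k\big). \tag{3.3}$$

In the variables $s=\int_0^t\varphi_k^p$ and $w=\varphi_k(t)z$, the nonzero children of $k$ form a Poisson process of intensity $(\log N)^{-1}w^{-p-1}ds\,dw$. It is restricted to $0\le s\le\|\varphi_k\|_p^p$ and $\varphi_kN^{-2}\le w\le\varphi_kN^{-1}$. Replacing $\varphi_k$ by the constant $\|\varphi_k\|_p$ only changes the cutoffs in $w$ by bounded factors. Realize both processes as restrictions of one process. The expected sum of $w^p$ over their symmetric difference is $O(1/\log N)$, so (3.3) follows from (a).

Property (b) for $W_{j-1}$ follows too. For monotonicity, truncate $\varphi_k$ in $t$ and use (3.3). For the inequality, sum over the children of the leaves in $Q$.

**Step 4: property (c).** Let $f,g$ be families of depth $j-1$, and put $\varphi_k(t)=\|f_k(t,\cdot)\|$. Fix a leaf $k$ and an interval $I$ on which $f_k(t,\cdot)$ and $g_k(t,\cdot)$ do not depend on $t$. For $0<\lambda\le1$, set
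$$S_N(\lambda)=\mathbb E\sum_{(t,z):\,t\in I}\Delta_{(t,z)}\big(Z_N(\varphi),\lambda\varphi_k(t)z\big),$$
where the sum is over children of $k$. By the Mecke formula [12] and independence from earlier points,
$$S_N(\lambda)=\int F_N(\lambda z)\,\nu_N(dz)$$
for a nonnegative nondecreasing function $F_N$ independent of $\lambda$.

Substituting $w=\lambda z$ and using $F_N(\lambda z)\le F_N(z)$ at the lower cutoff gives, for large $N$,
$$|S_N(\lambda)-\lambda^pS_N(1)|\le\int_{[N^{-2},N^{-2}/\lambda]\cup[\lambda/N,1/N]}F_N\,d\nu_N .$$
The right side is the expected sum of the increments at children with $z$ in these two intervals. Their expected $p$th power mass is $O(1/\log N)$, so it tends to zero by (b). By telescoping and (3.3), $\lim_{\mathcal U}S_N(1)$ is the mass that $\pi_f$ assigns to $\{t_j\in I\}$ in the $k$th cube.

Apply (c) at depth $j$ to the families $zf_k(t,\cdot)$ and $zg_k(t,\cdot)$, and take expectations. The first integral becomes a finite linear combination of the quantities $S_N(\lambda)$, with coefficients independent of $N$. The relevant $\lambda$ are the ratios of truncated norms to the full norm of $f_k(t,\cdot)$. The limiting factor $\lambda^{p_j}$ is exactly the conditional distribution function (3.1) of $t_{j+1}$. When $j=m$, only $\lambda=1$ occurs. The same applies to $g$, so the limit is (c) at depth $j-1$. □

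**Lemma 3.2.** *If (C1) or (C2) holds, there is no map $\Phi$ as in Lemma 3.1.*

*Proof.* Suppose there is one. In the coordinates $u_j=t_j^{p_{j-1}/p_j}$, the measure $\pi_1$ is Lebesgue measure. For a function $\mu(u)$, let $\mu_j$ be its integral over $u_{j+1},\dots,u_m$, and put
$$H_j\mu=\frac1{u_j}\int_0^{u_j}\mu_j(u_1,\dots,u_{j-1},v)\,dv .$$
Each $H_j$ is bounded on $L_2$ by Hardy's inequality. For bounded $h$ and small $\varepsilon$, take $\mu=1+\varepsilon h$ and define
$$P_j=\prod_{i=1}^j(H_i\mu)^{1/p_{i-1}-1/p_i},\qquad f_j=\mu_j^{1/p_j}P_j,\qquad f=f_m .$$
Differentiation in $u_j$ verifies that
$$\Big(\int_0^{t_j}f_j^{p_j}\,dt_j\Big)^{1/p_j}=P_{j-1}\,(u_jH_j\mu)^{1/p_{j-1}}.$$
At $t_j=1$ this equals $f_{j-1}$. By backward induction the left side is $N_j$, and (3.1) shows that $d\pi_f=\mu\,du$.

With $g=1$, inequality (3.2) becomes $\int(f-1)(\mu/f-1)\,du\ge0$. Put
$$M=\delta_0I+\sum_{j=1}^m\delta_j(I-H_j).$$
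Then $f=1+\frac\varepsilon2(h+Mh)+O(\varepsilon^2)$ and $\mu/f=1+\frac\varepsilon2(h-Mh)+O(\varepsilon^2)$, uniformly. Hence $\|Mh\|_2\le\|h\|_2$, and $M$ is a contraction on $L_2$.

The functions $1$ and $(I-H_j)^*1=1+\log u_j$, $1\le j\le m$, are orthonormal. Therefore $\sum_j\delta_j^2=\|M^*1\|_2^2\le1$, which excludes (C2).

If $m=1$ and $s<\frac12$, then $u^{-s}$ is an eigenfunction of $M$ with eigenvalue $\delta_0-\delta_1s/(1-s)$. Since $s/(1-s)$ ranges over $(-1,1)$, we get $|\delta_0|+|\delta_1|\le1$, which excludes (C1). □

**Lemma 3.3.** *Assume (C1) or (C2). Let $T_1,\dots,T_q$ be admissible on $\ell_{\mathbf p}$, and let $\varepsilon>0$ and $N\in\mathbb N$. There is a finitely supported unit vector $y$, supported in $\{i_0>N\}$, with $|\langle T_iy,y\rangle|<\varepsilon$ for all $i$.*

*Proof.* Fix $\eta\in(0,1)$. Let $K$ bound all $\|T_ix\|$ on the unit ball, and choose $L$ with $K(qK/L)^{1/p_0}\le\eta$. Let $\theta^i$ be the map of Lemma 2.3 for $T_i$, and put
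$$V_i(y)=\langle\theta^i(y),y\rangle,\qquad D_i(y,w)=V_i(yw)-V_i(y)\ge0 .$$
Call $i$ *active* at $y$ if $D_i(y,w)\ge\eta$ for some $w$ with $\|w\|\le1$. Call a row $a$ *light* at $y$ if $\sum_{i\text{ active}}D_i(y,a)\le\eta\|a\|^{p_0}$, and *heavy* if $\sum_iD_i(y,a)\ge L\|a\|^{p_0}$.

*Claim.* There is $\sigma>0$ such that every $y$ with $\|y\|\le1$ has a light or heavy row $a$ with $\sigma\le\|a\|^{p_0}\le\eta$.

Otherwise let $y_n$ be a counterexample for $\sigma=1/n$. We may assume that all $y_n$ have the same active set $\mathcal I$. Put $r_n=n^{-1/(2p_0)}$. For each fixed row $a\ne0$, the row $r_na$ is eventually neither light nor heavy at $y_n$. Let $\Phi^i(a)$ be the $\mathcal U$-limit of $r_n^{1-p_0}$ times the last row of $\theta^i(y_n(r_na))$. The limit is finite, since the rows are not heavy and all terms are nonnegative. The map $\Phi=\sum_{i\in\mathcal I}\Phi^i$ is causal and satisfies
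$$\eta\|a\|^{p_0}\le\langle\Phi a,a\rangle\le L\|a\|^{p_0}.$$

To prove that it is monotone, fix $i\in\mathcal I$ and choose $\|w_n\|\le1$ with $\gamma=\lim_{\mathcal U}D_i(y_n,w_n)\ge\eta$. For rows $a,b$ of the same shape and $t\in\mathbb R$, consider
$$P_n=y_n(r_na)w_n,\qquad Q_n=y_n(r_nb)\big((1+tr_n^{p_0})w_n\big).$$
Causality and uniform continuity give
$$\lim_{\mathcal U}r_n^{-p_0}\langle\theta^i(P_n),Q_n-P_n\rangle=\langle\Phi^ia,b-a\rangle+t\gamma,$$
$$\lim_{\mathcal U}r_n^{-p_0}\langle\theta^i(Q_n),Q_n-P_n\rangle=\langle\Phi^ib,b-a\rangle+t\gamma .$$
By Lemma 2.3, no $t$ makes the first number positive and the second negative. Thus each $\Phi^i$, $i\in\mathcal I$, is monotone. This contradicts Lemma 3.2 and proves the claim.

Starting from the empty array, append rows given by the claim until $1-\eta<\|y\|^{p_0}\le1$. The heavy rows form a part $h$ of $y$ with $L\|h\|^{p_0}\le\sum_iV_i(y)\le qK$. They therefore contribute at most $K\|h\|\le\eta$ to each $V_i(y)$. Light rows appended while $i$ is active contribute at most $\eta$. All rows appended from the first time that $i$ is inactive contribute less than $\eta$ together. Hence $0\le V_i(y)\le3\eta$.

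Choose large labels for which the pairings are within $\eta$ of these limits, and normalize the resulting vector. For small $\eta$, uniform continuity gives the conclusion. □

**Theorem 3.4.** *Let $E$ be a separable reflexive space containing an isomorphic copy of $\ell_{\mathbf p}$, where (C1) or (C2) holds. Let $T_1,\dots,T_q:E\to E^*$ be admissible.*

*(i) There is a weakly null sequence of unit vectors $v_n$ such that*
$$\langle T_i(x+tv_n),v_n\rangle\to0\qquad(x\in E,\ t\in\mathbb R,\ i\le q).$$
*In particular, no admissible mapping on $E$ is confining.*

*(ii) If $E$ is 2-uniformly convex and no $T_i$ vanishes on a ball, the sequence can be chosen so that*
$$\|T_i(x+tv_n)-T_ix\|\to0\qquad(x\in E,\ t\in\mathbb R,\ i\le q).$$

*Proof.* It suffices to find sequences bounded away from zero. We can then pass to a subsequence with convergent norms and normalize.

(i) Let $U:\ell_{\mathbf p}\to E$ be an embedding, and let $(x_l,t_l)$ be dense in $E\times\mathbb R$ with $t_l\ne0$. Apply Lemma 3.3 with $\varepsilon=1/n$ to the maps $t_lU^*T_i(x_l+t_lU\,\cdot\,)$, $l\le n$. Choose the resulting vectors $y_n$ with successive supports in $i_0$. Then $v_n=Uy_n$ is equivalent to the unit vector basis of $\ell_{p_0}$. The required limit holds on the dense set, and hence everywhere by uniform continuity.

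(ii) Now $E$ has cotype 2 and $E^*$ has type 2, so all $p_j\le2$. If $p_0=2$, then (C1) fails and deleting $p_0$ preserves (C2). We may thus assume $p_0<2$.

Take $(v_n)$ as constructed in (i), and first suppose that $T_i0\ne0$ for all $i$. We shall find blocks
$$v=K^{-1/p_0}(\pm v_{n_1}\pm\dots\pm v_{n_K}), \tag{3.4}$$
with arbitrarily large indices, for which all $\|T_iv-T_i0\|$ are arbitrarily small.

Form the ultrapowers of $E$ and $E^*$ for the iterated limit over $n_1,\dots,n_{2K}$. Each $T=T_i$ induces a continuous quasimonotone map $\tilde T$ between them. Let $u_l$ be the class of $v_{n_l}$, and let $F$ be the span of the $u_l$. Let $B_1$ and $B_2$ consist of the combinations of the first and last $K$ of these vectors, respectively, with coefficients in the unit ball of $\ell_{p_0}^K$. Choose $z_0\in E$ with $\langle T0,z_0\rangle=1$. Weak continuity in the inner limits, together with (i), gives
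$$\langle\tilde Tx,x'\rangle=0,\qquad\langle\tilde Tx,z_0\rangle=1\qquad(x,x'\in F). \tag{3.5}$$

We claim that $\tilde Tw\in[\tilde Tx,\tilde Tx']$ whenever $w\in[x,x']\subset F$. Otherwise, separating and subtracting a multiple of $z_0$, we find $z$ with
$$\langle\tilde Tw,z\rangle<0<\min\{\langle\tilde Tx,z\rangle,\langle\tilde Tx',z\rangle\}.$$
For $s>0$, quasimonotonicity and (3.5) give $\langle\tilde T(w+sz),w+sz-x\rangle\ge0$, and likewise for $x'$. A convex combination yields $\langle\tilde T(w+sz),z\rangle\ge0$. Letting $s\to0$ gives a contradiction.

Next, $\tilde T$ is affine on $B_2$. If it is constant on $B_1$, it is constant on $B_2$, since the norms $\|\tilde Tx-\tilde T0\|$ are given by the same iterated limits. Otherwise choose $b\in B_1$ and $z$, depending only on $n_1,\dots,n_K$, with $\langle\tilde Tb-\tilde T0,z\rangle=1$. Choose $s\in(0,1)$ with $\langle\tilde T(sb)-\tilde T0,z\rangle=\frac12$. Adding an element of $B_2$ to these arguments does not change the pairings with $z$. The claim therefore gives
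$$\tilde T\big(sb+(1-s)x+sx'\big)=\tfrac12\tilde Tx+\tfrac12\tilde T(b+x')\qquad(x,x'\in B_2).$$
Comparing the pairs $(x,0)$ and $(x+sh,-(1-s)h)$, we see that $\tilde T(x+sh)-\tilde Tx$ is independent of $x$ whenever $h,x,x+sh\in B_2$. By continuity, $\tilde T$ is affine on $B_2$.

Its linear part is bounded on $B_2$ independently of $K$. Type 2 passes to ultrapowers, so averaging over signs gives
$$\operatorname{Ave}\sum_i\Big\|\tilde T_i\Big(K^{-1/p_0}\sum_{l>K}\pm u_l\Big)-\tilde T_i0\Big\|^2=O(K^{1-2/p_0})\to0 .$$
This produces the blocks (3.4).

In general, take a dense sequence $(x_l,t_l)$ with $t_l\ne0$ and $T_ix_l\ne0$ for all $i$. Apply the argument to the maps $t_lT_i(x_l+t_l\,\cdot\,)$, $l\le n$, with accuracy $1/n$. Successive blocks (3.4) are weakly null and bounded away from zero. Uniform continuity completes the proof. □

We turn to the construction.

**Lemma 3.5.** *Assume (C3). For every finite $F\subset\mathbb N^{m+1}$, with any total order, there is a monotone map $\Phi:\mathbb R^F\to\mathbb R^F$ whose $k$th coordinate depends only on the coordinates up to $k$, and*
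$$\langle\Phi x,x\rangle\ge c\|x\|_{\mathbf p}^{p_0},\qquad\|\Phi x\|_{\mathbf p'}\le C\|x\|_{\mathbf p}^{p_0-1}.$$
*The constants $c,C>0$, and a modulus of continuity on each ball, can be chosen to depend only on $\mathbf p$ and the ball.*

*Proof.* For $1\le j\le m$, a *$j$-group* is a class of indices sharing $i_0,\dots,i_{j-1}$. The only $0$-group is $F$. For $z\in\mathbb R^F$, let $a_j(k)$ be the Euclidean norm of $z$ on the indices $l\le k$ in the $j$-group of $k$. Define $a_j^-(k)$ likewise with $l<k$, and put $b_j=a_j+a_j^-$. Set
$$g_k=|z_k|^{\delta_0}\prod_{j=1}^m\Big(\frac{|z_k|}{b_j(k)}\Big)^{\delta_j},\qquad X_k=z_kg_k,\qquad Y_k=\frac{z_k}{g_k},$$
with $X_k=Y_k=0$ if $z_k=0$. Note that $Y$ is the map $X$ for the conjugate exponents. We take $\Phi=Y\circ X^{-1}$.

*Invertibility.* Fix the coordinates before $k$. Then $X_k$ is odd in $z_k$, and for $z_k>0$,
$$\frac{d\log X_k}{d\log z_k}=\sum_{j=0}^m\frac2{p_j}(\beta_{j+1}-\beta_j),$$
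where $\beta_0=0$, $\beta_{m+1}=1$ and $\beta_j=1-a_j^-/a_j$ otherwise. The groups are nested, so $\beta_j$ is nondecreasing in $j$. The derivative is thus a convex combination of the numbers $2/p_j$, and $X$ is a triangular bijection.

*Norms.* Let $X^{(j)}=z|z|^{2/p_m-1}\prod_{i>j}b_i^{-\delta_i}$. We show that $\|X^{(j)}1_G\|\le C\|z1_G\|_2^{2/p_j}$ on every $j$-group $G$. This is clear for $j=m$. Assume it for $j$. By triangularity, $X^{(j)}$ has norm at most $Cr^{2/p_j}$ on $\{k\in G:a_j(k)\le r\}$. Since $a_j\le b_j\le2a_j$, summing over dyadic ranges of $a_j$ gives
$$\|X^{(j-1)}1_G\|\le C'\|z1_G\|_2^{2/p_j-\delta_j}=C'\|z1_G\|_2^{2/p_{j-1}}.$$
Taking the $\ell_{p_{j-1}}$-sum over such groups completes the induction. Hence $\|X\|_{\mathbf p}\le C\|z\|_2^{2/p_0}$ and $\|Y\|_{\mathbf p'}\le C\|z\|_2^{2/p_0'}$. The reverse estimates follow from $\langle X,Y\rangle=\|z\|_2^2$. So far (C3) has not been used.

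*Monotonicity.* Let bars refer to a second vector $\bar z$. Where $z_k\bar z_k\neq0$, put $\lambda_0=\log|z_k/\bar z_k|$ and $\lambda_j=\lambda_0-\log(b_j/\bar b_j)$. Then
$$\langle X-\bar X,Y-\bar Y\rangle=\|z\|_2^2+\|\bar z\|_2^2-2\sum_kz_k\bar z_k\cosh\Big(\sum_j\delta_j\lambda_j\Big).$$
By (C3) and convexity,
$$\cosh\Big(\sum_j\delta_j\lambda_j\Big)\le1-\sum_j|\delta_j|+\sum_j|\delta_j|\cosh\lambda_j .$$
We have $2|z_k\bar z_k|\cosh\lambda_0=z_k^2+\bar z_k^2$. For $j\ge1$, the identity $z_k^2=(a_j-a_j^-)b_j$ gives
$$2|z_k\bar z_k|\cosh\lambda_j=(a_j-a_j^-)\bar b_j+(\bar a_j-\bar a_j^-)b_j=2(a_j\bar a_j-a_j^-\bar a_j^-).$$
The last expression is nonnegative at every index and telescopes in each $j$-group. Consequently,
$$\langle X-\bar X,Y-\bar Y\rangle\ge\sum_{j=1}^m|\delta_j|\sum_{j\text{-groups }G}\big(\|z1_G\|_2-\|\bar z1_G\|_2\big)^2\ge0. \tag{3.6}$$

*Uniform continuity.* Consider a bounded sequence of pairs $(z,\bar z)$, allowing $F$ and its order to vary. Give $k$ the mass $\mu_k=z_k^2+\bar z_k^2$. Write $w\sim\bar w$ if, for each $\eta>0$, the set
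$$Q=\{k:|w_k-\bar w_k|>\eta\max(|w_k|,|\bar w_k|)\}$$
has mass tending to zero. This relation respects products and fixed powers. We need two facts.

First, for any exponents, $X\sim\bar X$ if and only if $\|X-\bar X\|\to0$. One direction follows from $\mu(Q)\le\eta^{-1}\|X-\bar X\|(\|Y\|+\|\bar Y\|)$. For the other, choose $s<1$ so close to 1 that the numbers $\delta_j/s$ also come from exponents in $(1,\infty)$. Their map $\hat X$ satisfies $|X|=|\hat X|^s|z|^{1-s}$. Hölder's inequality gives $\|X1_Q\|\le C\mu(Q)^{(1-s)/2}$, and likewise for $\bar X$. Hence $\limsup\|X-\bar X\|\le C\eta$ for every $\eta$.

Second, for a $j$-group $G$ let $d_G=\max_{k\in G}|a_j(k)-\bar a_j(k)|$. If $\sum_Gd_G^2\to0$, then $b_j\sim\bar b_j$. Indeed, at the last exceptional index of $G$, both $a_j$ and $\bar a_j$ are at most $2d_G/\eta$. Thus $\mu(Q\cap G)\le8d_G^2/\eta^2$.

These facts show that $\|z-\bar z\|_2\to0$ implies $\|Y-\bar Y\|\to0$. It remains to show that $\|X-\bar X\|\to0$ implies $\|z-\bar z\|_2\to0$. We use induction on $m$, the case $m=0$ following from the first fact.

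If $\delta_1\ne0$, truncate $z$ and $\bar z$ in each 1-group at an index attaining $d_G$. Such truncation commutes with $X$ and $Y$, so (3.6) gives $\sum_Gd_G^2\to0$, and $b_1\sim\bar b_1$. Thus $b_1^{\delta_1}X\sim\bar b_1^{\delta_1}\bar X$, which also holds if $\delta_1=0$. After merging $i_0$ and $i_1$, the map $b_1^{\delta_1}X$ is the map $X$ for $(p_1,\dots,p_m)$. These exponents satisfy (C3), so the first fact and the induction hypothesis finish the proof. □

**Theorem 3.6.** *Assume (C3). Let $E$ be a reflexive space with a basis $(h_k)$. Suppose that there are embeddings $U_N:\operatorname{span}(h_1,\dots,h_N)\to\ell_{\mathbf p}$, with $\|U_N\|$ and $\|U_N^{-1}\|$ uniformly bounded, such that $U_Nh_1,\dots,U_Nh_N$ have disjoint finite supports. Then there is a monotone admissible $T:E\to E^*$ with*
$$\langle Tx,x\rangle\ge c\|x\|^{p_0},\qquad\|Tx\|\le C\|x\|^{p_0-1} \tag{3.7}$$
*for some $c,C>0$. In particular, this applies to $E=\ell_{\mathbf p}$.*

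*Proof.* Order the supports of $U_Nh_1,\dots,U_Nh_N$ successively, and take $\Phi_N$ from Lemma 3.5. On the span of the basis, define
$$\langle Tx,y\rangle=\lim_{N\to\mathcal U}\langle\Phi_NU_Nx,U_Ny\rangle .$$
Monotonicity, (3.7) and uniform continuity on bounded sets pass to the limit, so $T$ extends to $E$. Each $\langle Tx,h_k\rangle$ is a continuous function of the first $k$ coordinates of $x$. Since $T$ is bounded on bounded sets and $E$ is reflexive, $T$ is sequentially weakly continuous. □

**Corollary 3.7.** *Suppose that the sequence $\frac12,\frac1{p_0},\dots,\frac1{p_m}$ changes direction at most once. Then $\ell_{\mathbf p}$ carries a confining admissible mapping if and only if (C3) holds. For $\ell_p(\ell_q)$, this means $p\le2q$ and $p'\le2q'$.*

*Proof.* Sufficiency is Theorem 3.6. If (C3) fails, the sequence turns at some index $0\le i<m$, and $(p_i,p_m)$ satisfies (C1). The space contains $\ell_{p_i}(\ell_{p_m})$, so Theorem 3.4 applies. For two exponents, (C3) is equivalent to $0\le2/p-1/q\le1$. □

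## 4. Applications

### 4.1. Split equality zero point problem

**Corollary 4.1.** *Let $E_1$ and $T$ satisfy the hypotheses of Theorem 3.4(ii), and let $A$ be compact. Suppose that $Tx^*=0$, $Sy^*=0$ and $Ax^*=By^*$. For every $R>0$ there are points $x_n$ with*
$$\|x_n-x^*\|=R,\qquad\|Tx_n\|+\|Sy^*\|+\|Ax_n-By^*\|\to0 .$$

*Proof.* Take $x_n=x^*+Rv_n$. Compactness gives $Av_n\to0$. □

If the solution is unique, small residuals therefore do not imply closeness to it. In contrast, a translate of the mapping in Theorem 3.6 gives $c\|x-x^*\|^{p_0-1}\le\|T(x-x^*)\|$.

### 4.2. Common zeros

Consider a deterministic method that adaptively chooses points and positive tolerances, receives the values of two mappings within those tolerances, and stops after finitely many steps.

**Corollary 4.2.** *Let $E$, $T$ and $S$ satisfy the hypotheses of Theorem 3.4(ii), with a unique common zero $x^*$. On the problems $(T(\cdot-v),S(\cdot-v))$, $\|v\|\le R$, every such method has worst-case error at least $R$, even if it knows $T$ and $S$.*

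*Proof.* Run the method with $v=0$ and exact answers. For large $n$, the same finitely many answers are valid for both $v=Rv_n$ and $v=-Rv_n$. The corresponding solutions are $2R$ apart. □

Returning $x^*$ without any evaluation already achieves error $R$.

### 4.3. Function spaces

**Corollary 4.3.** *Let $1<p,q<\infty$ and $s\in\mathbb R$. A confining admissible mapping exists*

- *on the Besov space $B^s_{p,q}(\mathbb R^d)$ if and only if $q\le2p$ and $q'\le2p'$;*
- *on the Triebel–Lizorkin space $F^s_{p,q}(\mathbb R^d)$ if and only if $p\le2q$ and $p'\le2q'$.*

*On $L_{p_0}(\cdots L_{p_{m-1}})$ over $[0,1]^m$, one exists if $(p_0,\dots,p_{m-1},2)$ satisfies (C3). None exists if a subsequence of these exponents satisfies (C1) or (C2).*

*Proof.* Wavelets [18] identify $B^s_{p,q}$ with $\ell_q(\ell_p)$. They give $F^s_{p,q}$ a basis with equivalent norm $\|(\sum_k|a_k|^q1_{Q_k})^{1/q}\|_{L_p}$. Here the $Q_k$ run, with bounded multiplicity, through the dyadic cubes of side at most one. The maps $h_k\mapsto1_{Q_k}\otimes e_k$ give the embeddings into $\ell_p(\ell_q)$ required by Theorem 3.6. Sums over complete generations in disjoint unit cubes span a copy of $\ell_p(\ell_q)$, so Theorem 3.4 gives necessity.

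In a mixed Lebesgue space, the tensor Haar basis satisfies $\|\sum a_kh_k\|\asymp\|(\sum a_k^2h_k^2)^{1/2}\|$, by the UMD property in each variable and Khintchine's inequality [7]. This gives the required embeddings. Disjoint supports and Rademacher functions give a copy of $\ell_{p_0}(\cdots\ell_{p_{m-1}}(\ell_2))$. □

### 4.4. Split equality feasibility problem

In [3, Section 4.6], a closed convex set $Z$ in a Hilbert space is represented as the zero set of $I-P_Z$. If this map is not weakly continuous, no pseudomonotone admissible substitute represents $Z$ stably.

**Proposition 4.4.** *For a nonempty closed convex subset $Z$ of a Hilbert space, the following are equivalent.*

*(a) There is a pseudomonotone admissible $T$ with zero set $Z$ such that $\operatorname{dist}(x_n,Z)\to0$ whenever $(x_n)$ is bounded and $Tx_n\to0$.*

*(b) $P_Z$ is sequentially weakly continuous.*

*Proof.* Under (b), take $T=I-P_Z$. Assume (a), and let $a_n\rightharpoonup a$. Passing to a subsequence, suppose that $z_n=P_Za_n\rightharpoonup\bar z$. Fix $z\in Z$ and put $x_n=z+z_n-\bar z$ and $w_n=Tx_n$. Then $w_n\rightharpoonup0$. For $\varepsilon>0$, pseudomonotonicity and $Tz_n=0$ give
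$$\langle T(x_n-\varepsilon w_n),z-\bar z-\varepsilon w_n\rangle\ge0 .$$
Since $T(x_n-\varepsilon w_n)\rightharpoonup0$, we get $\limsup\langle T(x_n-\varepsilon w_n),w_n\rangle\le0$. Letting $\varepsilon\to0$ and using uniform continuity gives $w_n\to0$. Hence $\operatorname{dist}(x_n,Z)\to0$, and the projection inequality yields
$$\langle a-\bar z,z-\bar z\rangle=\lim\langle a_n-z_n,x_n-z_n\rangle\le0 .$$
Thus $\bar z=P_Za$. □

Condition (b) already fails for the unit ball of $\ell_2$, where $P_Z(e_1+e_n)\rightharpoonup e_1/\sqrt2$.

## 5. Example

**Example 5.1.** Let $1<p<2$, and let $E_{p,n}=\ell_p(\ell_2(\ell_p(\ell_2(\cdots))))$ have $n$ alternating levels. This space is uniformly smooth and satisfies
$$\Big(\frac{\|x+y\|^p+\|x-y\|^p}2\Big)^{2/p}\ge\|x\|^2+(p-1)\|y\|^2 .$$
Indeed, the inequality holds for scalars [1] and passes to $\ell_p$-sums and $\ell_2$-sums by Minkowski's inequality. So $E_{p,n}$ meets the geometric requirements of [3] with $\xi=p-1$ for every $n$.

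All $|\delta_j|$ equal $(2-p)/p$. Theorem 3.6 gives a well-posed monotone problem when $n\le p/(2-p)$. Theorem 3.4(ii) and Corollaries 4.1 and 4.2 apply when $n>p^2/(2-p)^2$. For $p=1.9$, the first conclusion holds up to 19 levels and the second from 362 levels on. As $p\to2$, the constant $\xi$ tends to its Hilbert space value 1.

In all these spaces the duality mapping is strongly monotone and uniformly continuous on bounded sets. The ill-posedness is therefore caused by the requirement of weak continuity.

## 6. Conclusion

Under sequential weak continuity on the whole space, the existence of well-posed pseudomonotone problems depends on more than the power types of convexity and smoothness. This does not contradict the convergence theorem of [3]. It shows that, in some spaces covered by that theorem, the uniquely solvable problems of Corollaries 4.1 and 4.2 admit no residual error bound, whatever else is assumed about the mappings. Our criterion for confining mappings is exact for exponent paths with at most one turn, and for the Besov and Triebel–Lizorkin scales. For paths with several turns, the gap between (C3) and (C1)–(C2) remains open.
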